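# Exponential Convergence Time in Planar Symmetric Connectionist Networks of Small Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symmetric connectionist network always settles, but it may need exponentially many steps. We show that this happens on simpler graphs, and from many more initial states, than was previously known. There are planar networks of pathwidth three, without thresholds, in which a unit change to one weight of a stable network makes every route back to stability exponentially long. With thresholds, there are planar networks of treewidth three in which every route to stability is exponentially long from almost every initial state. Finally, the usual sequential algorithm needs exponential time on networks of treewidth two, for every scanning order and almost every initial state. This last width is the least possible.

## 1 Connectionist Networks

The networks introduced by Hopfield [Hop82] compute by relaxation: nodes that disagree with their weighted input change state until no such node is left. Kasif, Banerjee, Delcher and Sullivan [KBDS93, Proposition 2] gave a layered network on which this takes exponential time, provided that the initial state and the order of the moves are both specially chosen. Their result raises three questions.

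1. How simple can the graph be if *every* order of moves is to be slow?
2. Must the initial state be special?
3. How simple can the graph be if the nodes are scanned repeatedly in a fixed order?

Networks on which every order is slow were obtained in [PSY90, SY91]. Monien and Tscheuschner [MT10] and Michel and Scott [MS23] achieved maximum degree four. Heimann, Hoang and Hougardy [HHH26] achieved degree three when thresholds are allowed.

Our measure of simplicity is width. Kaznatcheev and Volgering [KV26] showed that the networks of [MT10, MS23] contain $K_5$ minors, so they are nonplanar and have treewidth at least four. They reduced the pathwidth to three, but their objective function has cubic terms and is therefore not the energy of a Hopfield network. All of these lower bounds are stated for a designated initial state.

The results of this paper are as follows. In Section 4 we obtain pathwidth three with pairwise connections only, with no thresholds, and on a planar graph. The slow behavior is set off by a unit change to one weight, as asked for in [KBDS93, Section 7]. In Section 5 we replace the designated initial state by all but an exponentially small fraction of the states, on planar graphs of treewidth three. In Section 6 we settle the third question with respect to treewidth: two suffices, simultaneously for all scanning orders. The Appendix verifies the structural properties of the three graphs.

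We do not decide whether every order of moves can be slow at treewidth two. It is conjectured in [KV26] that this is impossible. If so, the widths in Sections 4 and 5 are optimal too.

## 2 The Discrete Hopfield Network (DHN)

A DHN is a simple graph with a weight $w_{xy}=w_{yx}$ on each edge and a threshold $\theta_x$ at each node. We use the same letter for a node and for its state, which is $+1$ or $-1$. The *field* of $x$ is

$$h(x)=\sum_y w_{xy}\,y-\theta_x .$$

The node is *unstable* if $x\,h(x)<0$, and it may then *fire*, that is, change its state. As in [KBDS93], a node with zero field keeps its state. A state of the network is *stable* if no node is unstable.

A *run* is a sequence of firings that ends in a stable state. Each firing lowers the energy $-\sum_{\{x,y\}}w_{xy}\,xy+\sum_x\theta_x x$, so every sequence of firings extends to a run. We say that $x$ *aims at* a function $\phi$ of the other nodes if $x$ is unstable exactly when $x\ne\phi$. We write maj for the majority of three values.

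Section 4 has all thresholds zero, which is the model of [KBDS93]. Sections 5 and 6 use thresholds and write the states as $1$ (on) and $0$ (off). There a node is unstable if it is off with positive field or on with negative field. This change of coordinates does not alter the graph. A threshold can be replaced by an edge to a clamped leaf, which preserves the planarity, outerplanarity and treewidth of our networks.

A *tree decomposition* of a graph is a tree whose vertices are sets of nodes, called bags. Every edge must lie in a bag, and the bags containing any given node must form a nonempty subtree. The *treewidth* is the least possible size of a largest bag, minus one. For the *pathwidth* the tree must be a path.

Our networks consist of levels $1,\dots,n$. When discussing level $i$ we omit the level index, and use the superscripts $-$ and $+$ for levels $i-1$ and $i+1$.

## 3 The Sequential Algorithm

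Algorithm 1 of [KBDS93] fixes an order of the nodes. In each *pass* it examines the nodes in that order and fires each one that is unstable when examined. It stops after a pass with no firing. We need only one property of this algorithm: between two consecutive examinations of a node, every other node is examined exactly once.

A lower bound on all runs applies to this algorithm and to every other rule for choosing an unstable node. In the other direction, Kaznatcheev, Cohen and Jeavons [KCJ20] proved that on a tree with $N$ nodes, with arbitrary weights and thresholds, every run has at most $\binom{N+1}{2}$ firings. An exponential lower bound therefore requires treewidth at least two.

## 4 Exponential Lower Bound for Perturbed Networks of Pathwidth Three

We start from an idea of Michel and Scott [MS23]. A change of state travels along a path, reverses the input of the next level three times, and waits for an acknowledgement each time. Reporting completion from the far end of this path costs one more unit of width. We avoid that cost by leaving the far end free. A second path counts the same acknowledgements and makes the report, and a single node keeps the two paths in step.

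**Proposition 1** *For every $n\ge1$ there is a planar DHN with $11n+4$ nodes, pathwidth at most three, degree at most nine, zero thresholds and integer weights of size $O(3^n)$ with the following property. The state in which all nodes are $+1$ is stable. After one particular weight is changed by one, every run from this state has more than $3^n$ firings.*

**Proof:** Put $M_i=10\cdot3^{n-i}-6$, so that $M_n=4$ and $M_{i-1}=3M_i+12$. Level $i$ has the nodes

$$u,\quad q_1,p_1,q_2,p_2,\quad g_1,f_1,g_2,f_2,c,\quad k.$$

With $M=M_i$, its edges are as follows.

| Edges | Weights, in order |
|---|---|
| the path $u,q_1,p_1,q_2,p_2$ | $2M+2,\ 2M+2,\ M+1,\ M+1$ |
| the path $u,g_1,f_1,g_2,f_2,c,k^-$ | $8,\ 8,\ 5,\ 5,\ 2,\ 2$ |
| from $u^+$ to $u,p_1,p_2$ | $M,\ -M,\ M$ |
| from $k$ to $u,q_1,q_2$ | $1,\ 1,\ -1$ |
| from $k$ to $g_1,f_1,g_2,f_2,c$ | $1,\ -2,\ -1,\ 2,\ 1$ |

There are four further nodes: $u_{n+1}$, $c_{n+1}$, $k_0$ and $o$. Join $c_{n+1}$ to $u_{n+1}$ with weight $3$ and to $k_n$ with weight $2$. Join $k_0$ to $o$ with weight $M_0+3$ and to $u_1$ with weight $1-M_0$. The perturbation changes this last weight to $-M_0$. We analyze the perturbed network first.

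*Local rules.* The nodes $k_0$ and $o$ hold each other at $+1$ and never fire. The edges from $u$ to $q_1,g_1,k,u^+$ have total weight $3M_i+11<M_{i-1}$. Hence $u_1$ aims at $-1$. Comparing weights in the same way gives the following rules.

- The nodes $p_j$, $f_j$ and $c_{n+1}$ aim at $q_j$, $g_j$ and $u_{n+1}$, respectively.
- $q_1$ aims at $\mathrm{maj}(u,p_1,k)$, and $q_2$ at $\mathrm{maj}(p_1,p_2,-k)$.
- $g_1$ aims at $\mathrm{maj}(u,f_1,k)$, and $g_2$ at $\mathrm{maj}(f_1,f_2,-k)$.
- $c$ aims at $\mathrm{maj}(f_2,k,k^-)$.
- $u^+$ aims at $\mathrm{maj}(u,-p_1,p_2)$.

The field of $k$ is $B_1+B_2$, where

$$B_1=2(u-f_1+f_2)+(g_1-g_2+c),\qquad B_2=2c^+-(u-q_1+q_2).$$

*The intended order.* Associate two lists with level $i$:

$$C_i:\quad u,\ k,\ g_1,\ f_1,\ k,\ g_2,\ f_2,\ k,\ c;$$

$$D_i:\quad u,\ u^+,c^+,k,\ q_1,p_1,\ u^+,c^+,k,\ q_2,p_2,\ u^+,c^+,k.$$

Call a sequence of nodes *regular* if it omits $k_0$ and $o$, contains $u_1$ at most once, and restricts on the nodes of each list to a prefix of that list repeated indefinitely. A node is *due* if appending it keeps the sequence regular.

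Each node of a list occurs in it an odd number of times. Hence all nodes of a list have the same state whenever a new repetition of the list is about to begin. We call this state $-\sigma$.

We claim that after a regular sequence of firings, a node is unstable if and only if it is due.

The claim is immediate for $u_1$, $p_j$, $f_j$ and $c_{n+1}$. For $g_1$, the value $\mathrm{maj}(u,f_1,k)$ is $-\sigma$ until the first $k$ of $C_i$ has fired, and $\sigma$ for the rest of the list. So $g_1$ is unstable exactly when it is next. The same holds for $g_2$ with the second $k$, and for $q_1$ and $q_2$ in $D_i$.

Consider $c$. If it has fired as often as $u$, then $C_i$ is between repetitions and $f_2=k=c$. So $c$ is neither unstable nor due. Otherwise $u$ has fired once more than $c$. For $i>1$ this means that $c$ is next in $D_{i-1}$ and that $k^-=c=-\sigma$. These equalities also hold for $i=1$. Thus $c$ is unstable exactly when $f_2=k=\sigma$, which is exactly when it is next in $C_i$.

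Consider $u^+$. Along $D_i$ the value $\mathrm{maj}(u,-p_1,p_2)$ starts at $-\sigma$ and changes when $u$, $p_1$ or $p_2$ fires. So $u^+$ is unstable exactly when it is next in $D_i$. At such a moment $c^+$ has fired as often as $u^+$. If $i<n$, it follows that $C_{i+1}$ is between repetitions. Then $k^+$ has fired three times as often as $u^+$, so $D_{i+1}$ is between repetitions too. Hence $u^+$ is due.

Finally consider $k$. Just before the successive entries of $C_i$, the product $kB_1$ takes the values

$$3,\ -1,\ 1,\ 3,\ -1,\ 1,\ 3,\ -1,\ 1.$$

Just before the successive entries of $D_i$, the product $kB_2$ takes the values

$$1,\ \ 3,3,-1,\ \ 1,3,\ \ 3,3,-1,\ \ 1,3,\ \ 3,3,-1.$$

Each product is $-1$ when $k$ is next in the corresponding list and at least $1$ otherwise. So $k\,h(k)<0$ exactly when $k$ is next in both lists. This proves the claim. By induction, every sequence of firings is regular.

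*No run stops early.* Define $R_{n+1}=(u_{n+1},c_{n+1})$ and

$$R_i=(u,\ R_{i+1},k,\ q_1,p_1,g_1,f_1,\ R_{i+1},k,\ q_2,p_2,g_2,f_2,\ R_{i+1},k,\ c).$$

The sequence $R_1$ is regular and has more than $3^n$ entries. Regard the $j$th occurrence of a node as an event. Suppose a regular sequence lacks some event of $R_1$, and take the first such event. In every repeated list containing it, all earlier events precede it in $R_1$ and so have taken place. Its node is therefore due, and hence unstable. Every run thus contains all the events of $R_1$.

In the initial state only $u_1$ is due. Before the perturbation its field is $(3M_1+11)+(1-M_0)=0$. The only other field that depends on the perturbed weight is that of $k_0$, which is positive in both cases. So the unperturbed network is stable. □

Proposition 1 lowers the width of [MT10, MS23] from four to three, at the price of a larger constant degree. It also removes both the cubic and the linear terms from the pathwidth-three result of [KV26]. The perturbation form of the statement needs little extra work, since it depends only on how the first node is triggered. The node $k$ acts as a Muller C-element [MB59]: it holds its state by means of a zero field while one path waits for the other.

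Parberry and Tseng [PT96] noted that planar networks can converge slowly even though a stable state can be computed in polynomial time. Proposition 1 shows that no choice of firing rule closes this gap, even at pathwidth three.

## 5 Exponential Lower Bound from Almost Every Initial State

In [KBDS93] the worst case is contrasted with the fast convergence seen in experiments. One might hope that a random initial state would disrupt any carefully timed construction. The next network rules this out. It has no unintended stable state, and an arbitrary initial state costs each level only a constant number of firings.

**Proposition 2** *For every $n\ge1$ there is a planar DHN with $7n+2$ nodes, treewidth at most three, degree at most five, integer weights and thresholds of size $O(2^n)$, and a unique stable state, with the following property. For all but a fraction $(1-2^{-21})^{\lfloor n/6\rfloor}$ of the initial states, every run has at least $2^{n/2}$ firings.*

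**Proof:** States are now $0$ and $1$. Level $i$ has two *gates* $a,b$, their *relays* $y,z$, and three more nodes $x,v,r$. Its input is $u=r^-$. At level 1 we read $u$ and $v^-$ as the constant $1$. Put $A_{n+1}=4$ and $A_i=2A_{i+1}+10$. We specify the network by its fields, in which each edge appears with the same weight at both ends:

$$\begin{aligned}
h(a)&=A(u+y-2b-1)-2r+1,\\
h(b)&=A(z-u-2a)-2r+1,\\
h(y)&=Aa+(A-4)x-2v^--(A-3),\\
h(z)&=Ab+(A-4)x+2v^--(A-1),\\
h(x)&=(A-4)(y+z)+(A-6)v-(A-5),\\
h(v)&=(A-6)x+(A-4)r+2(z^+-y^+)-(A-5),\\
h(r)&=(A-4)v-2(a+b)+A^+(a^+-b^+-1)-1.
\end{aligned}$$

After level $n$ come two nodes $y_{n+1}$ and $z_{n+1}$, which also serve as $a_{n+1}$ and $b_{n+1}$. Their fields are $4r_n-2v_n-1$ and $-4r_n+2v_n+1$, so they aim at $r_n$ and $1-r_n$.

*Local rules.* The nodes $y,z,x,r$ aim at $a$, $b$, $\max(y,z)$ and $v$, respectively. The gates $a$ and $b$ aim at

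$$(1-b)\,\mathrm{maj}(u,\,y,\,1-r)\qquad\text{and}\qquad(1-a)\,\mathrm{maj}(1-u,\,z,\,1-r).\tag{1}$$

If $r=1$ then $h(v)\ge1+2(z^+-y^+)$, and if $r=0$ then $h(v)\le-1+2(z^+-y^+)$. Therefore

$$\text{if } v \text{ fires while } v=r,\ \text{ then } (y^+,z^+)=(r,1-r).\tag{2}$$

*The stable state.* In a stable state every level has $a+b\le1$, $y=a$, $z=b$, $x=a+b$ and $r=v$. We show by downward induction that $r=1$ and $(a,b)=(u,1-u)$.

We may assume $(y^+,z^+)=(r,1-r)$. Then $h(v)=(A-6)x-1$ if $v=1$, and $h(v)=(A-6)(x-1)+1$ if $v=0$. Stability forces $v=x$, so $r=a+b$. If both gates were off, (1) would make one of them unstable. Hence one gate is on and $r=1$. By (1), that gate is $a$ if $u=1$ and $b$ if $u=0$. This completes the induction.

It follows that every run ends with $a=y=x=v=r=1$ and $b=z=0$ in all levels. A level in this state is *at rest*.

*Doubling.* Fix any run, and let $F_i$ be the number of firings of $r_i$. We claim that

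$$F_i\ge2F_{i-1}-7\qquad(2\le i\le n).\tag{3}$$

Just after a firing of $u=r^-$ we have $v^-=u$, and $v^-$ must fire before $u$ fires again. By (2), between consecutive firings of $u$ there is therefore a moment with $(y,z)=(u,1-u)$. The same equation holds at the end of the run. So $(y,z)$ passes between $(1,0)$ and $(0,1)$ at least $F_{i-1}-1$ times, and each passage turns on a relay. Discarding the first firing of each relay leaves at least $F_{i-1}-3$ such events.

Take one of them, say $y$ turning on. Just after the previous firing of $y$ we had $a=y=0$. So the present on-period of $a$ began while $y=0$, and by (1) it began with $b=0$ and $r=0$. Throughout this period $b$ stays off, and once $y$ is on it stays on. By (1) the period can end only when $r=1$. If it never ends, $r$ still reaches $1$ by the end of the run. In either case $r$ turns on during the period.

The argument for $z$ is the same, and distinct events give disjoint periods. Hence $r$ turns on at least $F_{i-1}-3$ times, which gives (3).

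Suppose in addition that level $i$ starts at rest and that $v^-=r^-$ initially. Then nothing is lost in this count. Statement (2) also applies before the first firing of $u$. No relay firing has to be discarded, because the relays initially agree with their gates. Finally, $r$ turns off as often as it turns on. In this case

$$F_i\ge2F_{i-1}.\tag{4}$$

*Getting started.* Call a level *primed* if $v=r=1$ and its other nodes are off. If level $j$ starts primed, one of its gates must eventually turn on, and the first to do so requires $r=0$. Thus $F_j\ge2$. If the next two levels start at rest, (4) gives $F_{j+2}\ge8$. By (3), the quantity $F_i-7$ at least doubles at every later level. Hence $F_n\ge2^{n-j-2}$, whatever the initial states of the other nodes.

This pattern prescribes the states of 21 nodes. The first $n/2$ levels contain $\lfloor n/6\rfloor$ disjoint triples of consecutive levels. The fraction of states in which none of these triples shows the pattern is $(1-2^{-21})^{\lfloor n/6\rfloor}$. □

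Doubling a signal by splitting it into two branches and merging them again is a familiar device [MT10, KCJ20, KV26]. The additional feature here is that the branches exclude each other and acknowledge through their relays, so that (3) holds from every state.

The constant $2^{-21}$ makes the statement an asymptotic one. Since a stable state always exists, however, an exceptional fraction of the form $2^{-\Theta(n)}$ is the best possible. In particular, polynomially many uniformly random restarts do not help any firing rule.

## 6 Exponential Lower Bound for the Sequential Algorithm at Treewidth Two

In Section 5 a level waits until the node $r$ confirms that a change of $v$ has been noticed. Under the sequential algorithm this confirmation is unnecessary, because every neighbor of $v$ is examined before $v$ can fire again. Consecutive levels can then meet in a single node, which carries both the request and the acknowledgement.

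**Proposition 3** *For every $n\ge1$ there is an outerplanar DHN, hence one of treewidth at most two, with $7n$ nodes, degree at most eight, integer weights and thresholds of size $O(2^n)$, and a unique stable state, with the following property. For all but a fraction $(1-2^{-21})^{\lfloor n/6\rfloor}$ of the initial states, the sequential algorithm makes at least $2^{n/2}$ passes under every order of the nodes.*

**Proof:** Level $i$ has nodes $s,t$, gates $a,b$, relays $y,z$ and an output $v$. Its input is $u=v^-$, with $u=1$ at level 1. Put $A_{n+1}=0$ and $A_i=2A_{i+1}+8$. The fields are

$$\begin{aligned}
h(s)&=(A+2)u+Aa-(A+1),\\
h(t)&=-(A+2)u+Ab+1,\\
h(a)&=A(s+y-2b-1)-2u-4v+3,\\
h(b)&=A(t+z-2a-1)+2u-4v+1,\\
h(y)&=Aa+(A-2)v-(A-1),\\
h(z)&=Ab+(A-2)v-(A-1),\\
h(v)&=(A-2)(y+z)-4(a+b)+(A^++2)(s^+-t^+-1)+2(b^+-a^+)+1.
\end{aligned}$$

At level $n$ we read $s^+=a^+=1$ and $t^+=b^+=0$, so that $h(v)=6(y+z)-4(a+b)-1$.

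*Local rules.* The nodes $s,t,y,z$ aim at $u$, $1-u$, $a$ and $b$, respectively. The gates aim at

$$(1-b)\,\mathrm{maj}(s,\,y,\,1-v)\qquad\text{and}\qquad(1-a)\,\mathrm{maj}(t,\,z,\,1-v).\tag{5}$$

If $i<n$ and $(s^+,t^+)=(v,1-v)$, then

$$h(v)=(A-2)(y+z)-4(a+b)+2(b^+-a^+)+1-(A-4)(1-v).\tag{6}$$

*The stable state.* In a stable state, $m=a+b=y+z$ is $0$ or $1$. We show by downward induction that $v=m=1$ and $(a,b)=(u,1-u)$.

At level $n$ the field of $v$ gives $v=m$. At an earlier level we have $(a^+,b^+)=(v,1-v)$. Then (6) equals $(A-6)m-1$ if $v=1$, and $(A-6)(m-1)+1$ if $v=0$. Again $v=m$. As in Section 5, (5) excludes $m=0$ and determines which gate is on. So every run ends with all levels *at rest*, which now means $s=a=y=v=1$ and $t=b=z=0$.

*Effect of scanning.* Fix an order and an initial state. From the end of the first pass on, the following hold at every level.

- (i) $a+b\le1$.
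- (ii) A gate agrees with its relay whenever the gate is about to be examined.
- (iii) For $i<n$, we have $(s^+,t^+)=(v,1-v)$ whenever $v$ is about to be examined.

By (5), statement (i) holds once either gate has been examined, and it is preserved afterwards. Statements (ii) and (iii) follow from the property noted in Section 3.

By (i), (ii) and (5), a gate now turns on only when $v=0$, and off only when $v=1$. By (i), (iii) and (6), or directly when $i=n$, the node $v$ turns on only when $y+z\ge1$, and off only when $y+z=0$.

From the end of the second pass on we also have

$$v=0\ \Longrightarrow\ y\le a\ \text{ and }\ z\le b.\tag{7}$$

To see this, suppose $y=1$ and $a=0$. Both were on just after the last examination of $y$. Since then $a$ has turned off, which required $v=1$, and $v$ cannot turn off while $y=1$. So $v=1$. The argument for $z$ is the same.

From the end of the third pass on we have

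$$v=1\ \Longrightarrow\ y\ge a\ \text{ and }\ z\ge b.\tag{8}$$

Suppose $y=0$ and $a=1$. Then $a$ has turned on since the last examination of $y$. At that moment $b=v=0$, and so $z=0$ by (7). While $a$ is on, $b$ stays off, and therefore so does $z$. With $y=z=0$, the node $v$ has stayed off. The other branch is symmetric.

*Doubling.* Let $i<n$, and consider a firing of $v$ after the third pass.

If $v$ turns on, then $y+z=a+b=1$ by (7) and (i). The field (6) is then $2(b^+-a^+)-1$, so $(a^+,b^+)=(0,1)$.

If $v$ turns off, then $y+z=a+b=0$ by (8). The field is then $2(b^+-a^+)+1$, so $(a^+,b^+)=(1,0)$.

Let $F_i$ be the number of firings of $v_i$. At least $F_i-3$ of them come after the third pass. The last one turns $v$ on, and the run ends with $(a^+,b^+)=(1,0)$. Hence, after the third pass, $(a^+,b^+)$ passes between $(1,0)$ and $(0,1)$ at least $F_i-3$ times.

In each passage one gate turns off, with $v^+=1$, and later the other turns on, with $v^+=0$. So $v^+$ turns off at least $F_i-3$ times. Since it ends in the on state,

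$$F_{i+1}\ge2F_i-6.\tag{9}$$

*Getting started.* Call a level *primed* if $v$ is its only node that is on. If level $j$ starts primed, the first of its gates to turn on requires $v=0$, so $F_j\ge2$.

Suppose that levels $j+1$ and $j+2$ also start at rest. Then (i) and (ii) hold from the outset in all three levels, and (iii) holds from the outset in the first two. The proofs of (7) and (8) apply to these two levels at all times, with the initial moment in place of the last examination of a relay that has not yet been examined. No passes need be discarded, and we obtain $F_{j+2}\ge2F_{j+1}\ge4F_j\ge8$.

By (9), $F_n\ge2^{n-j-2}$. The node $v_n$ fires at most once per pass. The required pattern prescribes 21 nodes and does not depend on the order, so the count at the end of Section 5 completes the proof. □

**Corollary 4** *There are outerplanar DHNs with $N$ nodes, zero thresholds and no clamped nodes that have an initial state from which the sequential algorithm makes $2^{\Omega(N)}$ passes under every order. On forests the algorithm always makes $O(N^2)$ passes.*

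**Proof:** Rewrite the network of Proposition 3 with states $\pm1$, and choose one of its slow initial states. For each node $x$, attach a new node to $x$ with weight $-\theta_x$, and attach a second new node to the first with weight $|\theta_x|+1$. Start both at $+1$. They never fire, and they reproduce the threshold of $x$. The bound for forests follows from the theorem of [KCJ20] quoted in Section 3. □

Earlier exponential bounds at treewidth two concern a selected sequence of moves [MT10, KCJ20, CJK+26] or the rule that fires the most unstable node [vM25, KVA25]. The latter improve on the construction of Haken and Luby [HL88]. Proposition 3 concerns the plain cyclic scan, and it holds even when the order is chosen with knowledge of the network and the initial state.

## 7 Summary

We have strengthened the exponential lower bound of [KBDS93] and its successors in three directions.

1. Every run can be exponentially long in a planar network of pathwidth three that has only pairwise connections and no thresholds.
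2. In a planar network of treewidth three with thresholds, this can happen from almost every initial state.
3. For the sequential algorithm, exponential behavior under every order begins exactly at treewidth two.

The main remaining question is the conjecture of [KV26] that treewidth two always admits a short run. Proposition 3 shows that such a run cannot in general be produced by scanning the nodes in a fixed order. We also leave open whether Proposition 2 holds at pathwidth three.

## A Appendix

Here we verify the structural claims. We use the standard facts that gluing two graphs along a common edge preserves planarity and does not raise the larger of their treewidths. The degree bounds can be read from the definitions.

**The network of Proposition 1.** Take a path and two adjacent *hubs*, and join both hubs to every node of the path. This graph is planar: draw one hub on each side of the path, and route the edge between the hubs around one end. It has a path decomposition in which each bag consists of the hubs and two consecutive nodes of the path.

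The edges of level $i$ lie in two such graphs:

- the path $k^-,c,f_2,g_2,f_1,g_1$ with hubs $u,k$;
- the path $u,q_1,p_1,q_2,p_2$ with hubs $k,u^+$.

These two graphs share only the edge $uk$. The second shares only the edge $ku^+$ with the first graph of the next level. The edge $k_0u_1$ lies in the first graph of level 1. Adding the leaf $o$ and the triangle $k_n,u_{n+1},c_{n+1}$ gives a planar graph that contains the network.

Concatenate the bags in the order listed, beginning with $\{o,k_0\}$ and ending with $\{k_n,u_{n+1},c_{n+1}\}$. Each node occurs in consecutive bags, and no bag has more than four nodes.

**The network of Proposition 2.** Level $i$, together with $u$ and $v^-$, consists of the cycles $u,a,r,b$ and $v^-,y,x,z$, the edges $uv^-$, $ay$, $bz$, $ab$, and the path $r,v,x$. This is a cube with one edge subdivided and one face diagonal added, so it is planar.

For a tree decomposition, take the central bag $\{a,b,x,v^-\}$. Attach to it the bags $\{u,a,b,v^-\}$, $\{y,a,x,v^-\}$, $\{z,b,x,v^-\}$ and $\{r,a,b,x\}$, and attach $\{v,x,r\}$ to the last of these. The next level is glued along the edge $vr$. The two final nodes form triangles on the edge $v_nr_n$.

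**The network of Proposition 3.** Level $i$, together with $u$, is the cycle $u,s,a,y,v,z,b,t$ with the noncrossing chords $ua$, $ub$, $ab$, $av$ and $bv$. It is therefore outerplanar. Consecutive pieces share a single node, so the whole network is outerplanar.
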